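# Gradient Descent on Logistic Regression: Every Locally Stable Step Size Works with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On non-separable logistic regression, gradient descent can be trapped in a cycle at step sizes far below the local stability threshold $2/\lambda^*$, where $\lambda^*$ is the top Hessian eigenvalue at the minimizer. We prove that centered Gaussian features rule this out. For every covariance matrix, label distribution and signal strength, gradient descent on the population loss converges from every initialization whenever the step size is at most $2/\lambda^*$. The empirical loss behaves in the same way, up to any fixed fraction of its own threshold, once the sample size is a large enough multiple of the dimension. This multiple does not depend on the covariance. Both results allow an arbitrary fixed preconditioner. Elliptical symmetry is not the explanation: a mixture of two Gaussians with proportional covariances can already produce a cycle.

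## 1 Introduction

Given examples $x_i\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$, logistic regression minimizes
$$\hat{\mathcal L}(w)=\frac1n\sum_{i=1}^n\ln\big(1+\exp(-y_iw^\top x_i)\big).$$
When the examples are drawn from a distribution, we write $\mathcal L$ for the expected loss. Gradient descent (GD) with step size $\eta$ is the iteration $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$, and likewise for $\hat{\mathcal L}$. The textbook guarantee requires $\eta<2/L$, where $L$ is the largest curvature anywhere. For the logistic loss, $L$ is attained at the origin and can greatly exceed the curvature at a good classifier.

On separable data, no restriction on the step size is needed (Wu et al., 2023). On non-separable data there is a finite minimizer $w^*$, and the natural scale is
$$\eta=\gamma/\lambda^*,\qquad \lambda^*=\lambda_{\max}\big(\nabla^2\mathcal L(w^*)\big).\tag{1}$$
The minimizer is locally attracting for $\gamma<2$ and unstable for $\gamma>2$. In the worst case, local attraction says nothing about the global dynamics. Meng et al. (2024) constructed stable cycles for arbitrarily small $\gamma$, and Meng et al. (2025) showed that these survive when all examples have unit norm.

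The latter paper also gives a positive result. If the features are uniform on the sphere, GD on the population loss converges globally for all $\gamma<2$. Its proof uses rotational symmetry to reduce the dynamics to two dimensions. Real features are correlated, and then no such reduction exists: up to $d$ time scales interact, and fast modes can oscillate while slow ones drift. Meng et al. (2025) name anisotropic Gaussian features and finite samples as open problems. We address both by answering the following question: *for Gaussian features with arbitrary covariance, does local stability imply global convergence, and does a finite sample inherit this property?*

The answer is yes. Theorem 1 gives global convergence on the population loss for all $\gamma\in(0,2]$, with no condition on the covariance or on the size or direction of $w^*$. Theorem 2 gives global convergence on the empirical loss from $O(d)$ samples, for all $\gamma$ up to any fixed $\bar\gamma<2$, uniformly over all covariances. Finally, Proposition 1 shows that the threshold fails for general elliptical distributions.

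## 2 Related work

For separable data, Soudry et al. (2018) identified the implicit bias of GD, Wu et al. (2023) extended it to all step sizes, and Wu et al. (2024) showed that large steps accelerate convergence. Wu et al. (2025) treat the $\ell_2$-regularized separable problem on part of the locally stable range.

Besides Meng et al. (2025), the closest work on non-separable data is Chen and Mazumdar (2026). For isotropic Gaussian features and well-specified labels, they prove that large-step GD converges linearly to a statistical neighbourhood of $w^*$. Their result gives explicit rates, but requires an initialization within distance $O(1/\|w^*\|)$ of $w^*$. Ours are global, allow any covariance and any labels, and give convergence to the exact minimizer.

The mechanism behind our proof is a form of the self-stabilization described by Damian et al. (2023), in which oscillations push the iterates towards lower curvature. Their analysis, like that of Tarmoun et al. (2026) for separable classification, rests on a local Taylor expansion. For Gaussian features we find an exact global version. Carmon and Duchi (2019) used the preservation of signs in an eigenbasis to analyze small-step GD on cubic-regularized quadratics. We use that idea for the slow modes, while our fast modes do change sign. Our final argument examines a function only near its supremum along an orbit, as in Razumikhin's method for delay equations (Hale and Verduyn Lunel, 1993).

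Whether linear stability implies global stability is also the subject of the Kalman conjecture, which fails in discrete time already in dimension two (Heath et al., 2015). That conjecture assumes stability of every linearization. We assume it only at the minimizer, and the GD map may be strongly expanding elsewhere.

## 3 Global convergence on the population objective

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let the law of $Y\in\{-1,1\}$ given $X$ be arbitrary. We assume that $\mathcal L(w)=\mathbb E\ln(1+\exp(-Yw^\top X))$ has a finite minimizer $w^*$. This excludes only the case in which $Y=\operatorname{sgn}(v^\top X)$ almost surely for some $v$.

Let $\sigma$ be the sigmoid, let $U\sim\mathcal N(0,1)$, and set
$$\phi(\rho)=\mathbb E\ln(1+\exp(\rho U)),\qquad \lambda(\rho)=\mathbb E\,\sigma'(\rho U),\qquad \Upsilon(v)=\lambda(\sqrt v)^{-2}.$$
Gaussian integration by parts gives $\phi'(\rho)=\rho\lambda(\rho)$. On $[0,\infty)$, the function $\lambda$ decreases from $1/4$ to $0$, and $0<\phi''\le\lambda$.

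As in Meng et al. (2025), the labels contribute only a linear term to the loss. In the variable $\theta=\Sigma^{1/2}w$, with signal strength $\beta=\|\theta^*\|$, the objective and the update become
$$F(\theta)=\phi(\|\theta\|)-\lambda(\beta)\langle\theta^*,\theta\rangle,\qquad \theta_{t+1}=\theta_t-P\nabla F(\theta_t),\tag{2}$$
where $P=\eta\Sigma$. Thus the covariance acts as a preconditioner.

We now bring (2) into a normal form. Put
$$\kappa=\Upsilon'(\beta^2)/\Upsilon(\beta^2),\qquad u=\sqrt\kappa\,\theta,\qquad b=\sqrt\kappa\,\theta^*,\qquad \varepsilon=\|b\|^2,\qquad H=I-bb^\top .$$
Then $\nabla^2F(\theta^*)=\lambda(\beta)H$, and $\varepsilon<1$ because $\phi''(\beta)>0$. Define
$$e=H^{1/2}(u-b),\qquad a=H^{-1/2}b,\qquad \Gamma=\lambda(\beta)H^{1/2}PH^{1/2},$$
together with the scalars
$$r=\frac{\lambda(\beta)}{\lambda(\|\theta\|)},\qquad y=r-1,\qquad x=\langle a,e\rangle,\qquad D=y-x,\qquad Q=\|e\|^2 .$$
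We have $\sqrt\kappa\,\nabla F=\lambda(\beta)(u-rb)/r$ and $u-rb=H(u-b)-Db$. Writing a superscript $+$ for the next iterate, GD is therefore exactly
$$e^+=e-\Gamma g,\qquad g=\frac{e-Da}{r}.\tag{3}$$
The matrix $\Gamma$ has the same eigenvalues as $\eta\nabla^2\mathcal L(w^*)$. So (3) is the linearized iteration with two changes: its step is divided by $r$, and its target is moved from $0$ to $Da$. The eigenmodes of $\Gamma$ interact only through the numbers $r$ and $D$.

The remaining information about the loss is contained in the *defect*
$$\Xi=(1+x)^2+Q-r^2=1+\kappa(v-\beta^2)-\frac{\Upsilon(v)}{\Upsilon(\beta^2)},\qquad v=\|\theta\|^2.\tag{4}$$
It measures the gap between $\Upsilon$ and its tangent at $\beta^2$.

**Theorem 1.** *Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and suppose that the population loss has a finite minimizer $w^*$. For every $\gamma\in(0,2]$ and every $w_0\in\mathbb R^d$, GD with step size $\eta=\gamma/\lambda^*$ converges to $w^*$. If $\gamma<2$, the local rate is linear.*

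*Proof sketch.* The full proof is in Appendix A. Trajectories are bounded, so it suffices to show that every bounded orbit defined for all $t\in\mathbb Z$ is constant. There are three steps.

First, $\Upsilon$ is a complete Bernstein function that is close to affine. This gives $0\le\Xi\le\frac3{11}Q$, and hence $D\ge4Q/(11r)$. An error in any direction therefore pushes the iterate along $+a$, towards lower curvature.

Second, we diagonalize $\Gamma$ with signs chosen so that $a\ge0$. A coordinate of $e$ can turn negative only when $r$ falls below its eigenvalue. Bounding the negative mass below each eigenvalue shows that $r\ge4/5$ along the whole orbit. The slow modes, with eigenvalue at most $4/5$, are then nonnegative averages of past values of $Da$.

Third, we control the fast modes with the nested balls
$$Q\le2c\left(x+\tfrac13\right)+c^2,\qquad c\ge0,$$
enlarged by a cubic term where $r<1$. The constant $1/3$ and the cubic term are chosen to cancel the third-order terms of a mode with eigenvalue $2$, which has no linear damping. The smallest such set containing the orbit would have to contain it with room to spare, unless $c=0$. ∎

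**Size of the step.** Since $L=\|\Sigma\|/4$ and $\lambda^*\le\lambda(\beta)\|\Sigma\|$, the theorem enlarges the classical range by a factor of at least $1/(4\lambda(\beta))$. This is of order $\beta$ for strong signals. The factor reaches order $\beta^3$ when $w^*$ lies along a sufficiently dominant eigenvector of $\Sigma$.

**Preconditioning.** The proof uses only $P\succ0$ and $\Gamma\preceq2I$. Hence, for any fixed $M\succ0$, the iteration $w\mapsto w-M\nabla\mathcal L(w)$ converges globally whenever $M\nabla^2\mathcal L(w^*)$ has spectral radius at most $2$.

## 4 Global convergence on finite samples

Now draw $n$ independent copies of $(X,Y)$. Let $\hat w$ be the minimizer of $\hat{\mathcal L}$, and let $\hat\lambda^*=\lambda_{\max}(\nabla^2\hat{\mathcal L}(\hat w))$.

**Theorem 2.** *For every $B<\infty$ and $\bar\gamma<2$ there is a constant $C=C(B,\bar\gamma)$ with the following property. In the setting of Theorem 1, suppose that $\beta\le B$ and*
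$$n\ge C\big(d+\ln(1/\delta)\big).$$
*Then, with probability at least $1-\delta$, the minimizer $\hat w$ exists and is unique, and GD on $\hat{\mathcal L}$ with $\eta=\gamma/\hat\lambda^*$ converges to $\hat w$ for all $\gamma\in(0,\bar\gamma]$ and all $w_0$. On the same event, $w\mapsto w-M\nabla\hat{\mathcal L}(w)$ converges globally for every $M\succ0$ such that $M\nabla^2\hat{\mathcal L}(\hat w)$ has spectral radius at most $\bar\gamma$.*

The preconditioner may depend on the data. The linear dependence on $d$ is optimal, because a sample with $n\le d$ is almost surely separable.

*Proof sketch.* The full proof is in Appendix B. After whitening, the empirical gradient and Hessian are uniformly close to their population versions. We cannot simply follow the population trajectory until it converges, since that time grows with the condition number of $\Sigma$.

Suppose instead that there are non-convergent trajectories for a sequence of problems whose sampling error tends to zero. By averaging over time, we find moments at which the iterate still moves substantially while its slow modes are almost nonnegative. In the limit we obtain a non-constant orbit of (3) in a Hilbert space, in which the slowest modes are frozen and contribute nonnegatively to $x$. Freezing modes in this way cannot increase the curvature at the equilibrium of the other modes. The argument of Theorem 1 then forces the orbit to be constant, a contradiction. ∎

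**Dependence on the signal strength.** The constant $C$ comes from a compactness argument and is not explicit. For well-specified labels and $\beta\gtrsim1$, the minimizer already exists when $n\gtrsim\beta d$ (Chardon et al., 2024). We do not know whether that many samples suffice in Theorem 2.

## 5 Beyond the Gaussian

Every centered elliptical distribution with finite variance leads to an objective of the form (2), with a different $\phi$. This symmetry does not imply Theorem 1. Anisotropy can make the signal direction the sharpest one, and the one-dimensional outlier construction of Meng et al. (2024) can then be adapted.

**Proposition 1.** *For every $\gamma\in(1,2)$ there is a mixture of two centered Gaussians on $\mathbb R^2$ with proportional covariances, with well-specified logistic labels, on which population GD with step size (1) has a cycle of period two.*

*Proof.* Mix $\mathcal N(0,\Sigma)$ and $\mathcal N(0,K^2\Sigma)$ with weights in the ratio $1:A/K$, where $\Sigma=\operatorname{diag}(1,\varsigma)$. Let $\mathbb P(Y=1\mid X)=\sigma(\beta X_1)$. Then $w^*=(\beta,0)$, the first axis is invariant, and the Hessian at $w^*$ is diagonal. We choose $\varsigma$ last, small enough that $\lambda^*$ is its first entry.

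On the first axis, GD is the map
$$s\mapsto s-\gamma\,\frac{G(s)-G(\beta)}{G'(\beta)},\qquad G(s)=\phi'(s)+A\phi'(Ks).$$
Let $s_1$ be the image of $s_0=\beta(\gamma+1)/(\gamma-1)$. These two points form a cycle exactly when $\Delta=G(s_0)+G(s_1)-2G(\beta)$ vanishes.

For $A=0$ and $\beta\to0$, we have $s_1=-\beta+O(\beta^3)$ and $\Delta=\frac{2-\gamma}{2(\gamma-1)}\beta+O(\beta^3)$. Fix $\beta$ so small that $s_1<0$ and this value $\Delta_0$ lies in $(0,\phi'(\infty))$. For $A=1$ and $K\to\infty$, the point $s_1$ tends to the same negative value, because $K\phi''(K\beta)\to0$. Since $\phi'$ is odd, $\Delta\to\Delta_0-2\phi'(\infty)<0$. For large $K$, some $A\in(0,1)$ therefore gives $\Delta=0$. ∎

## 6 Conclusion

For centered Gaussian features, the Hessian at the minimizer determines which step sizes work from every initialization. The cycles found in earlier work cannot be produced by ill-conditioning, by label noise, or by a strong signal. At a fixed signal strength and a fixed margin from the threshold, they also cannot be produced by sampling error once $n/d$ is large. It remains open to bound the length of the transient, to make the constant in Theorem 2 explicit, and to decide whether the same threshold holds for features with a nonzero mean or for log-concave elliptical distributions.

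## References

- D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. R. Stat. Soc. B* 36, 1974.
- Y. Carmon and J. C. Duchi. Gradient descent finds the cubic-regularized nonconvex Newton step. *SIAM J. Optim.* 29, 2019.
- H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
- J. Chen and A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683, 2026.
- A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.
- W. P. Heath, J. Carrasco and M. de la Sen. Second-order counterexamples to the discrete-time Kalman conjecture. *Automatica* 60, 2015.
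- S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
- S. Y. Meng, B. Goujaud, A. Orvieto and C. De Sa. Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228, 2025 (revised version).
- R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.
- L. A. Stefanski. A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.* 11, 1991.
- S. Tarmoun, L. E. MacDonald, K. Emmanouilidis, Z. Xu and R. Vidal. Classification with large-step gradient descent: unifying self-stabilization and convergence rates. arXiv:2611.17459, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
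- J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.
- J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.
- J. Wu, P. Marion and P. L. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. *NeurIPS*, 2025.

## Appendix A. Proofs for convergence on the population objective

For later use in Appendix B, we let $\theta$ range over a real Hilbert space and let $P\succeq0$ be a bounded operator. Equations (2)–(4) are unchanged. We call $P$ *admissible* if $P^{1/2}\nabla^2F(\theta^*)P^{1/2}\preceq2I$, or equivalently $\Gamma\preceq2I$. A *complete orbit* is a bounded solution $(\theta_t)_{t\in\mathbb Z}$ of (2). We write $s_\pm=\max(\pm s,0)$ and
$$h=(1+y/2)^2\ge r,\qquad k=1+3y.$$

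The following lemma contains everything we need about the logistic loss. It is proved in Section A.4.

**Lemma 1 (The defect).** *At every point $\theta$, with $v=\|\theta\|^2$, the following hold.*

*(a) $0\le\Xi\le\frac3{11}Q$. Consequently $D\ge0$, $Q\le\frac{11}4rD$ and $\Xi\le\frac34rD$.*

*(b) If $y\le0$, then $\|a\|^2\,\Xi\le\frac3{11}x^2$.*

*(c) There is $\chi\in[0,2]$, depending only on $\beta$, such that $\Xi\le\chi y^2h$ if $y\ge0$, and $\Xi\ge\chi y^2h$ if $y\le0$.*

*(d) If $y\ge0$, then $\big(1-\Upsilon'(v)/\Upsilon'(\beta^2)\big)\|a\|^2\le y$.*

Our goal is the next statement.

**Proposition 2.** *Let $P$ be admissible. A complete orbit contained in $\theta^*+\overline{\operatorname{ran}P}$ is identically equal to $\theta^*$.*

Fix such an orbit. Then $r_t$ is bounded above and away from zero. Apply the spectral theorem on the separable $\Gamma$-invariant subspace generated by $a$ and the $e_t$. This lets us regard these vectors as functions in an $L^2$ space on which $\Gamma$ is multiplication by a function with values in $[0,2]$. In Sections A.1 and A.2, $\gamma$ denotes this function, and pointwise statements hold almost everywhere. In finite dimension, the integrals below are sums over an eigenbasis.

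After changing signs, we may assume $a\ge0$. The hypothesis says that $e_t=0$ on $\{\gamma=0\}$. The update reads
$$e^+=\Big(1-\frac\gamma r\Big)e+\frac\gamma r\,Da.\tag{5}$$
If $D=0$, then $e=e^+=0$ and the conclusions below are trivial for that step. We therefore assume $D>0$ in the calculations.

### A.1 The slow modes

**Lemma 2.** *Let $D_{\max}=\sup_tD_t$. At all times:*

*(a) $0\le e\le D_{\max}\,a$ on $\{\gamma\le4/5\}$;*

*(b) $\int_Sae\ge-1/5$ for every measurable $S\supseteq\{\gamma>4/5\}$. In particular, $y\ge x\ge-1/5$.*

*Proof.* Let $m=\min(4/5,\inf_tr_t)>0$. We prove both statements with $m$ in place of $4/5$ and a bound depending on $m$, and then show that $m=4/5$.

**Step 1.** On $\{\epsilon\le\gamma\le m\}$, the update (5) is a convex combination. It contracts the distance from $e$ to the interval $[0,D_{\max}a]$ by a factor of at most $1-\epsilon/\sup_t r_t$. The $L^2$ norm of this distance is bounded as $t\to-\infty$, so it is zero. Letting $\epsilon\to0$ gives $0\le e\le D_{\max}a$ on $\{\gamma\le m\}$.

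**Step 2.** For $\ell>0$, define
$$N(\ell)=\int_{\gamma\le\ell}ae_-,\qquad \psi_\tau(\ell)=\frac{11}{16}\,\frac{(\ell-\tau)_+^2}{\ell}.$$
We claim that $N\le\psi_m$ at all times. For $0<\tau\le\ell$, maximizing the integrand over $a$ and using Lemma 1(a) gives
$$\frac1r\int_{\tau<\gamma\le\ell}\big((\gamma-\tau)ae-\gamma Da^2\big)_+\le\frac{(\ell-\tau)^2}{4\ell rD}\,Q\le\psi_\tau(\ell).\tag{6}$$
On $\{m<\gamma\le r\}$, the negative part $e_-$ contracts by the factor $q=1-m/\sup_tr_t<1$. On $\{\gamma>r\}$, the quantity $a(e^+)_-$ is the integrand of (6) with $\tau=r$, including the factor $1/r$. Hence
$$N^+(\ell)\le qN(\min(\ell,r))+\psi_r(\ell).$$
For $m\le r\le\ell$ we have $\psi_m(r)+\psi_r(\ell)\le\psi_m(\ell)$, because
$$(r-m)(1-m/r)+(\ell-r)(1-r/\ell)\le(\ell-m)(1-m/\ell).$$
Thus $\sup_\ell(N-\psi_m)_+$ contracts by $q$ at every step. It is bounded in the past, so it vanishes.

**Step 3.** Let $S\supseteq\{\gamma>m\}$ and $x_S=\int_Sae$. By Step 1, $x_S\le x\le r-1$. Put
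$$J_m(\tau)=\int_0^\tau\psi_m(\ell)\,d\ell=\frac{11}{16}\Big(\frac{\tau^2-m^2}2-2m(\tau-m)+m^2\ln\frac\tau m\Big)\qquad(\tau\ge m).$$
For $\tau\in[m,2]$, the update (5) gives
$$-x_S^+=\Big(\frac\tau r-1\Big)x_S+\frac1r\int_S\big((\gamma-\tau)ae-\gamma Da^2\big)\le\Big(\frac\tau r-1\Big)x_S+\psi_\tau(2)+\frac{J_m(\tau)}r .\tag{7}$$
Here we used (6) on $\{\gamma>\tau\}$. On the complement we used $\int(\tau-\gamma)_+ae_-=\int_0^\tau N(\ell)\,d\ell$ and Step 2. Now distinguish three cases.

- If $r\le3/2$, take $\tau=3/2$. Since $x_S\le r-1$, the right side of (7) is at most
$$\frac{331}{128}-r-\frac{3/2-J_m(3/2)}r\le A_1(m):=\frac{331}{128}-2\sqrt{3/2-J_m(3/2)}.$$
- If $3/2\le r\le2$, take $\tau=r$. The right side is $\psi_r(2)+\int_0^1\psi_m(r\ell)\,d\ell$, which is convex in $r$. Its endpoint values are at most $A_1(m)$ and $A_2(m):=J_m(2)/2$.
- If $r\ge2$, take $\tau=2$. Then $-x_S^+\le(1-2/r)(-x_S)+(2/r)A_2(m)$.

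With $A=\max(A_1,A_2)$, the quantity $(-x_S-A(m))_+$ thus contracts uniformly. Hence $x_S\ge-A(m)$ at all times.

**Step 4.** The function $J_m(\tau)$ is convex in $m$, so $A$ is convex on $[0,4/5]$. At $m=0$ we have $J_0(3/2)=99/128$ and $J_0(2)=11/8$, which give $A(0)<0.89$. At $m=4/5$ we have $J_m(3/2)<0.061$ and $J_m(2)<0.24$, which give $A(4/5)<0.19$. Therefore $A(m)<1-m$ on $[0,4/5]$. It follows that
$$\inf_tr_t\ge1+\inf_tx_t\ge1-A(m)>m.$$
By the definition of $m$, this forces $m=4/5$, and both claims follow. ∎

### A.2 Nested level sets

For $c\ge0$, define
$$\Lambda_c=Q-2c\left(x+\tfrac13\right)-c^2,\qquad \zeta=2\chi\,y_-^3 .$$
Since $Q=2D(1+x)+D^2+\Xi$ by (4),
$$\Lambda_{D+s}=\tfrac43D+\Xi-\tfrac23ks-s^2.\tag{8}$$
Along the orbit, Lemmas 1(c) and 2 give
$$\zeta\le2y_-\,\Xi/r\le\Xi.\tag{9}$$
Moreover, $\Lambda_c$ is strictly decreasing in $c$, and $\Lambda_D\ge\zeta$. So at each time there is a unique $V\ge D$ with $\Lambda_V=\zeta$. From now on, set
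$$c=\sup_tV_t .$$
This is finite because $V^2\le Q$. We have $D_{\max}\le c$, and $\Lambda_c\le\zeta$ at all times.

For $s\ge0$, one step changes $\Lambda_{D+s}$ by
$$\Lambda_{D+s}^+-\Lambda_{D+s}=\int f,\qquad f=\gamma^2g^2-2\gamma g(rg-sa),\tag{10}$$
where the subscript uses the current value of $D$ on both sides. For fixed $a$ and $g$, the expression $f$ is convex in $\gamma$ and vanishes at $\gamma=0$. We will compare it with
$$\Omega=r^{-2}\,e\,\big((2yD+rs)a-ye\big).$$
Substituting $g=(e-Da)/r$, $x=y-D$ and $Q=2rD-D^2+\Xi$ gives
$$sag-yg^2=\Omega-\frac{rsD+yD^2}{r^2}\,a^2,\qquad \int\Omega=\frac{y(rs-2D-\Xi)-yD^2-rsD}{r^2}.\tag{11}$$

**Lemma 3 (A step from high curvature).** *If $y<0$, then $\Lambda_c^+\le-D^2/5$.*

*Proof.* Let $z=-y$, so that $z+D=-x\le1/5$. Choose
$$s=\min(s_0,\,c-D),\qquad s_0=2(1+3z)D+\tfrac32(1+z)\,\Xi .$$
By (8) and (9), $\Lambda_{2.4D}-\zeta\ge D(0.4-1.96D)\ge0$, so $c\ge2.4D$. Together with $\Xi\le\frac34rD$, this gives
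$$\tfrac75D\le s\le\tfrac{13}3D.$$

For $\gamma\in[4/5,2]$, completing the square in $g$ yields
$$f=4(sag-yg^2)-(2-\gamma)\big((\gamma+2z)g^2+2sag\big)\le4\Omega+Ka^2,$$
where
$$K=\frac{3s^2}{2+5z}-\frac{4sD}r+\frac{4zD^2}{r^2}.$$
On $\{\gamma<4/5\}$ we have $e\ge0$, hence $\Omega\ge0$. By convexity in $\gamma$, the bound $f\le4\Omega+K_+a^2$ therefore holds everywhere.

To estimate $K$, use $D\le s$, $3s_0/(2+5z)\le3.2D+2.25\,\Xi$ and $4/r-4z/r^2\ge3.75$. These give $K\le s(2.25\,\Xi-0.55D)\le1.52\,s\,\Xi$. By Lemma 1(b),
$$K_+\|a\|^2\le\tfrac12s(z+D)^2\le\tfrac12s\left(z^2+\tfrac25D\right).$$
Now (10) and (11) give
$$\Lambda_c^+\le\Lambda_{D+s}^+\le-\frac4{r^2}\,\mathcal B,$$
where
$$\mathcal B=z(rs-2D-\Xi)-zD^2+rsD-s\Big(\frac{z^2}8+\frac D{20}\Big)-\frac{r^2}4\Lambda_{D+s}.$$
It remains to show that $\mathcal B\ge D^2/20$.

**Case $s=s_0$.** Here $\Lambda_{D+s}\le12z^2D+(2z+3z^2)\,\Xi$ by (8), and
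$$rs-2D-\Xi=(4z-6z^2)D+\tfrac12(1-3z^2)\,\Xi.$$
Hence
$$\mathcal B\ge z^2D\left(\tfrac{11}{24}-3z^2\right)+\tfrac14z^2\,\Xi\,(1-2z-3z^2)+D\left(s\left(r-\tfrac1{20}\right)-zD\right)\ge0.85D^2 .$$

**Case $s=c-D$.** Here $\Lambda_{D+s}\le\zeta$. By (9), $\zeta\le\frac32zD$ and $r^2\zeta/4\le z\,\Xi/2$. In particular, (8) gives
$$2D+\tfrac32\Xi\le(1-3z)s+\tfrac32s^2+\tfrac94zD.$$
With $S=s/D$, it follows that
$$\frac{\mathcal B}D-\frac D{20}\ge z^2\Big(\frac{15}8S-\frac94\Big)+D\Big(\frac{19S-1}{20}-z\big(1+S+\tfrac32S^2\big)\Big).$$
The right side is concave in $S$, so we check the two endpoints. At $S=7/5$ it equals $\frac38z^2+D(1.28-5.34z)\ge0$. At $S=13/3$ it is at least
$$5.875z^2-33.5D(z-0.12).$$
This is nonnegative for $z\le0.12$. For $z>0.12$, the first term exceeds $0.08$, while $33.5D(z-0.12)\le33.5(0.2-z)(z-0.12)<0.06$. ∎

**Lemma 4 (A step from low curvature).** *If $y\ge0$, then $\Lambda_c^+-\zeta^+\le-s_1D/(5k)$, where $s_1=V-D$ is the positive root of*
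$$s_1^2+\tfrac23ks_1=\tfrac43D+\Xi.\tag{12}$$

*Proof.* Equation (12) follows from (8), since $\zeta=0$. It implies $s_1\le(2D+\frac32\Xi)/k$. Define
$$p=\frac{(1-3y)_+}k,\qquad z=py,\qquad \nu=\frac{3p^2\,\Xi}h,\qquad s=s_1-\nu .$$
By Lemma 1(c), $\nu\le3\chi z^2$.

**Step 1: the range of $s$.** We show that
$$rk\nu/4\le s\le2D.\tag{13}$$
For the lower bound we may assume $\nu>0$, so that $0<y<1/3$. Then $z\le0.06$, $\nu\le0.0216$ and $rk\le8/3$. The number $s'=\nu(1+rk/4)$ is thus at most $0.036$, and also at most $\frac54rk\nu$. Therefore
$$s'\left(s'+\tfrac23k\right)\le0.71\cdot\tfrac54\,rk^2\nu\le2.67\,(1-3y)^2\,\Xi\le\frac{25\,\Xi}{9r}\le\tfrac43D+\Xi .$$
Comparing with (12) gives $s_1\ge s'$, as required.

For the upper bound, note that
$$k(s-2D)\le\tfrac32\Xi\,(1-2kp^2/h)-6Dy.$$
As $\Xi\le\frac34rD$, it suffices to show $3-13y\le6kp^2r/h$. This is trivial for $y\ge3/13$. Otherwise $r/h\ge0.98$, and
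$$5.88(1-3y)^2-(3-13y)(1+3y)=2.88-31.28y+91.92y^2$$
is positive because its discriminant is negative.

**Step 2: the change in $\Lambda_{D+s}$.** The expression $4r(sag-yg^2)+2s^2a^2-kf$ is concave in $\gamma$. It equals
$$2(sa-2yg)^2\quad\text{at }\gamma=2,\qquad\qquad 2\left(sa+\tfrac23g\right)^2\quad\text{at }\gamma=\tfrac23 .$$
By (11) and $0\le s\le2D$, we obtain $f\le4r\Omega/k$ for $\gamma\in[2/3,2]$. For $\gamma<2/3$, convexity then gives $f\le4r(\Omega+\Omega_-)/k$.

On $\{\gamma<2/3\}$ we have $0\le e\le ca$. Also $s\ge y\nu$ by (13), so
$$yc-2yD-rs=y(c-V)+y\nu-yD-s\le y(c-V).$$
Thus $\Omega_-\le r^{-2}y(c-V)\,ae$ on this set. Let $x_{\rm slow}=\int_{\gamma<2/3}ae$. Applying Lemma 2(b) to $\{\gamma\ge2/3\}$, and (5) to its complement, gives
$$x^++\tfrac13\ge\Big(1-\frac2{3r}\Big)x_{\rm slow}=\frac k{3r}\,x_{\rm slow}\ge\frac{2y}{rk}\,x_{\rm slow}.$$
Consequently,
$$\int f\le\frac{4r}k\int\Omega+2(c-V)\left(x^++\tfrac13\right).\tag{14}$$

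**Step 3: a lower bound on $\zeta^+$.** Let $\omega=D+\Xi/2+c-V$. We claim that $\min(y^+,0)\le x^++\omega$.

Otherwise $D^+>\omega$ and $x^+<-\omega$. Since $D^+\le c$, we then have $0<c-\omega\le s_1$. Using $\Xi^+\ge\zeta^+$,
$$\Lambda_c^+-\zeta^+>2\omega(1+x^+)+\omega^2-2c\left(x^++\tfrac13\right)-c^2\ge2\omega-\tfrac23c-(c-\omega)^2 .$$
The last expression is at least $\frac43D+\Xi-\frac23s_1-s_1^2$, which is nonnegative by (12). This contradicts $\Lambda_c^+\le\zeta^+$ and proves the claim.

Now use $\nu\le3\chi z^2$ and the tangent bound $\ell^3\ge3z^2\ell-2z^3$ at $\ell=(y^+)_-$. This gives
$$\zeta^+\ge-2\nu(x^++\omega)-\tfrac43\nu z.\tag{15}$$

**Step 4: conclusion.** Since $\Lambda_V=0$ and $V-\nu=D+s$, equation (10) gives $\Lambda_V^++2\nu x^+=2\nu x+\int f$. Also,
$$\Lambda_c^+=\Lambda_V^+-(c-V)\left(2x^++\tfrac23+c+V\right),\qquad c+V\ge2\nu.$$
Combining these with (11), (14) and (15),
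$$\Lambda_c^+-\zeta^+\le\frac{4y}{rk}(rs-2D-\Xi)-\frac{4sD}k+\nu\left(2y+\tfrac43z+\Xi\right).$$
By (13), $\nu\,\Xi\le3sD/k$. Substituting $s=s_1-\nu$ in the first term, and using $4/k-2=2p$ when $\nu>0$, we get
$$\Lambda_c^+-\zeta^+\le y\Big[\frac4{rk}(rs_1-2D-\Xi)-\frac{2p^3\,\Xi}h\Big]-\frac{sD}k .$$
By the upper bound on $s_1$, the bracket is at most
$$\frac1{rk^2}\Big[-16Dy+2\,\Xi\,(1-3y)_+\Big(1-\frac{r(1-3y)^2}{hk}\Big)\Big].$$
For $y\ge1/3$ this is negative. For $y<1/3$, we have $(1-3y)^2/k\ge1-9y$ and $r/h\ge1-y$, so the inner parenthesis is at most $10y$. Moreover, $2\,\Xi\,(1-3y)\le\frac32D$. The bracket is therefore at most $(-16+15)Dy/(rk^2)\le0$. Finally, (13) gives $\nu\le4s$, so $s\ge s_1/5$. ∎

### A.3 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Suppose that $c>0$, and choose times at which $V^+\to c$. Along them,
$$\Lambda_c^+-\zeta^+=\Lambda_c^+-\Lambda^+_{V^+}\to0.$$
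The map $e\mapsto e^+$ is Lipschitz and fixes $0$. Since $(V^+)^2\le Q^+$ and $Q\le\frac{11}4rD$, the values of $D$ at these times stay away from zero. By (12), so do those of $s_1$ when $y\ge0$. Lemmas 3 and 4 then keep $\Lambda_c^+-\zeta^+$ below a negative constant, a contradiction. Hence $c=0$, so $D_t=0$ and $e_t=0$ for all $t$. ∎

*Proof of Theorem 1.* Let $P\succ0$ be admissible on $\mathbb R^d$. By convexity and $\|\nabla F\|\le1$,
$$\|\theta^+-\theta^*\|_{P^{-1}}^2\le\|\theta-\theta^*\|_{P^{-1}}^2-2\big(F(\theta)-F(\theta^*)\big)+\|P\|.$$
As $F$ is coercive, every trajectory is bounded. By a diagonal argument on time shifts, each of its limit points lies on a complete orbit. Proposition 2 shows that the only limit point is $\theta^*$. For a step size multiplier $\gamma<2$, the Jacobian $I-\Gamma$ has spectral radius below one, which gives the linear rate. ∎

### A.4 Proof of Lemma 1

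We use two known facts.

- The logistic density $\sigma'$ is the density of $\sqrt S\,U$ for some positive random variable $S$ independent of $U\sim\mathcal N(0,1)$ (Andrews and Mallows, 1974; Stefanski, 1991). Comparing variances gives $\mathbb ES=\pi^2/3$.
- The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3 and Chapter 6). In particular, for a positive random variable $W$, the reciprocal of $v\mapsto\mathbb E(v+W)^{-1}$ has the form $c_0+c_1v+\int\frac v{v+t}\,\mu(dt)$, with $c_0,c_1\ge0$ and $\mu$ a positive measure on $(0,\infty)$.

The first fact gives $\lambda(\sqrt v)=\mathbb E\,(2\pi(v+S))^{-1/2}$. Take an independent copy $S'$ of $S$ and an independent $T\sim\mathrm{Beta}(\frac12,\frac12)$, and let $W=TS+(1-T)S'$. The identity $(AA')^{-1/2}=\mathbb E(TA+(1-T)A')^{-1}$ shows that
$$2\pi/\Upsilon(v)=\mathbb E(v+W)^{-1}.$$
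In particular, $\Upsilon(v)=2\pi v+2\pi^3/3+o(1)$ as $v\to\infty$. Expanding $\sigma'$ at zero gives $\lambda(\sqrt v)=\frac14(1-v/4+v^2/8)+O(v^3)$, so $\Upsilon(v)=16+8v-v^2+O(v^3)$.

The second fact now yields
$$\Upsilon(v)=16+2\pi v+\int\frac v{v+t}\,\mu(dt).\tag{16}$$
By monotone convergence, the moments $\mu_i=\int t^{-i}\mu(dt)$ are
$$\mu_0=2\pi^3/3-16,\qquad\mu_1=8-2\pi,\qquad\mu_2=1 .$$
Below, $v_*=\beta^2$, and a subscript $*$ denotes evaluation at $v_*$.

**Parts (a) and (b).** Let $J=\int(v_*+t)^{-1}\mu(dt)$. By (4), (16) and the inequality $(\sqrt v+\sqrt{v_*})^2\le(v+t)(1+v_*/t)$,
$$0\le\Xi=\frac1{\Upsilon_*}\int\frac{t\,(v-v_*)^2}{(v_*+t)^2(v+t)}\,\mu(dt)\le\frac J{\Upsilon'_*}\big(\|u\|-\|b\|\big)^2 .$$
Put $p=J/\mu_1$ and $q=v_*J/\mu_0$. The function $t/(v_*+t)$ is nondecreasing and $1/t$ is decreasing, so Chebyshev's association inequality gives $p\le1-q$. By Cauchy–Schwarz,
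$$\Upsilon_*'=2\pi+\int\frac{t\,\mu(dt)}{(v_*+t)^2}\ge2\pi+\mu_1p^2,\qquad \Upsilon_*-v_*\Upsilon_*'=16+\int\frac{v_*^2\,\mu(dt)}{(v_*+t)^2}\ge16+\mu_0q^2 .$$
Both $\mu_1/(2\pi)=0.273\ldots$ and $\mu_0/16=0.2919\ldots$ are below $\vartheta=12/41$. Since $\varepsilon=v_*\Upsilon'_*/\Upsilon_*$,
$$\frac J{(1-\varepsilon)\Upsilon_*'}=\frac J{\Upsilon_*'}+\frac{v_*J}{\Upsilon_*-v_*\Upsilon_*'}\le\frac{\vartheta p}{1+\vartheta p^2}+\frac{\vartheta q}{1+\vartheta q^2}\le\frac\vartheta{1+\vartheta/4}=\frac3{11}.$$
The last inequality holds because $p\mapsto\vartheta p/(1+\vartheta p^2)$ is increasing and concave on $[0,1]$. We have shown that
$$\Xi\le\tfrac3{11}(1-\varepsilon)\big(\|u\|-\|b\|\big)^2.\tag{17}$$

As $Q\ge(1-\varepsilon)\|u-b\|^2$, this gives $\Xi\le\frac3{11}Q$. The rest of (a) follows from $r>0$ and
$$r^2-(1+x)^2=D(2r-D)=Q-\Xi\ge\tfrac8{11}Q.$$
If $y\le0$, then $\|u\|\le\|b\|$ and $-x\ge\|b\|(\|b\|-\|u\|)\ge0$. Part (b) follows from (17) and $\|a\|^2=\varepsilon/(1-\varepsilon)$.

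**Part (c).** By (16), $2\pi\le\Upsilon'\le8$. Cauchy–Schwarz gives
$$3(\Upsilon'')^2\le2(\Upsilon'-2\pi)\Upsilon'''\le\Upsilon'\Upsilon'''.$$
The inverse function $\mathcal I=\Upsilon^{-1}$ thus satisfies $\mathcal I'''=(3(\Upsilon'')^2-\Upsilon'\Upsilon''')/(\Upsilon')^5\le0$. Apply Taylor's theorem to $\mathcal I$ in (4), and use $(r^2-1)^2=4y^2h$. For some $\tilde\Upsilon$ between $\Upsilon_*$ and $\Upsilon(v)$,
$$\Xi=2\Upsilon_*\Upsilon_*'\,\mathcal I''(\tilde\Upsilon)\,y^2h.$$
Both comparisons follow, with $\chi=2\Upsilon_*|\Upsilon_*''|/(\Upsilon_*')^2$. Finally, $\chi\le2$ because
$$\Upsilon|\Upsilon''|\le2\int\frac{(16+8v)\,t}{(v+t)^3}\,\mu(dt)\le32\mu_2+4\mu_1=64-8\pi<4\pi^2 .$$

**Part (d).** We may assume $\beta>0$, since otherwise $a=0$. Let $R=1/\lambda$ and $\rho=\sqrt v$. At the point $\rho\,\theta^*/\beta$, the inequality $D\ge0$ reads $y\ge\varepsilon(\rho/\beta-1)$. This says that $R$ lies above its tangent at $\beta$. As $\beta$ is arbitrary, $R$ is convex.

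If $y\ge0$, then $\rho\ge\beta$ and $R'(\rho)\ge R'(\beta)$. Since $R'(\rho)=\rho\,\Upsilon'(v)/R(\rho)$,
$$\frac{\Upsilon'(v)}{\Upsilon_*'}\ge\frac{r\beta}\rho\ge\frac{\varepsilon(1+y)}{\varepsilon+y}\ge1-\frac{1-\varepsilon}\varepsilon\,y .$$
This is (d). ∎

## Appendix B. Proofs for convergence on finite samples

### B.1 Frozen modes

**Lemma 5.** *Let $P$ be admissible on a Hilbert space, and let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. Every complete orbit with $\langle a,\Pi e_0\rangle\ge0$ is constant.*

*Proof.* The orbit lies in the closed affine space $\theta_0+\overline{\operatorname{ran}P}$. The continuous, convex and coercive function $F$ has a minimizer $\theta'$ on this space, and $P\nabla F(\theta')=0$. The orbit therefore also solves (2) with $\theta^*$ replaced by $\theta'$. By Proposition 2, it suffices to show that $P$ is admissible at $\theta'$.

Evaluate the original normal form at $\theta'$, and put $\bar a=(I-\Pi)a$. Since $\Gamma g=0$, we have $e=\Pi e_0+D\bar a$. Hence
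$$y=\langle a,\Pi e_0\rangle+D\|\bar a\|^2+D\ge0.$$
Let $\varpi=\Upsilon'(\|\theta'\|^2)/\Upsilon'(\beta^2)$. Differentiating $F$ twice gives $\nabla^2F(\theta')=\lambda(\beta)(I-\varpi uu^\top/r^2)/r$. As $H^{-1}=I+aa^\top$ and $H^{-1/2}u=r(a+g)$,
$$\mathcal K:=\frac{H^{-1/2}\nabla^2F(\theta')H^{-1/2}}{\lambda(\beta)}=\frac{I+aa^\top-\varpi(a+g)(a+g)^\top}r .$$
The compression of $\mathcal K$ to $(\ker\Gamma)^\perp$ is $(I+(1-\varpi)\bar a\bar a^\top)/r$, which is at most $I$ by Lemma 1(d). Thus $\Gamma^{1/2}\mathcal K\Gamma^{1/2}\preceq\Gamma\preceq2I$. Since $P\nabla^2F(\theta')$ is similar to $\Gamma\mathcal K$, this is the required admissibility. ∎

### B.2 Stability under perturbation

**Proposition 3.** *For every $B<\infty$ and $\bar\gamma<2$ there is $\epsilon>0$ such that the following holds in every dimension $d$. Let $\beta\le B$, and let $\hat F$ be a convex $C^2$ function on $\mathbb R^d$ with*
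$$\sup_\theta\|\nabla\hat F-\nabla F\|\le\epsilon,\qquad\sup_\theta\|\nabla^2\hat F-\nabla^2F\|\le\epsilon.\tag{18}$$
*Then $\hat F$ has a unique minimizer $\hat\theta$. For every $P\succ0$ with $P^{1/2}\nabla^2\hat F(\hat\theta)P^{1/2}\preceq\bar\gamma I$, the iteration $\theta\mapsto\theta-P\nabla\hat F(\theta)$ converges to $\hat\theta$ from every initialization.*

*Proof.* Throughout, constants depend only on $B$ and $\bar\gamma$, and $\epsilon$ is small in terms of them.

**Step 1: behaviour near the minimizer and far from it.** The Hessian $\nabla^2F(\theta)=\mathbb E\,\sigma'(\theta^\top Z)ZZ^\top$, where $Z\sim\mathcal N(0,I)$, is $1$-Lipschitz and at most $\lambda(\|\theta\|)I$. For $\|\theta\|\le B+1$ it is at least $\alpha I$, where $\alpha=\phi''(B+1)$. Writing $\varrho=\|\theta-\theta^*\|$, we obtain
$$\langle\nabla\hat F(\theta),\theta-\theta^*\rangle\ge\varrho\,\big(\alpha\min(\varrho,1)-\epsilon\big).\tag{19}$$
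So $\hat F$ grows at least linearly, and it has a unique minimizer, which lies within $\epsilon/\alpha$ of $\theta^*$. The hypothesis on $P$ then gives
$$2P^{-1}\succeq\nabla^2F(\theta^*)+3\alpha_1I$$
for a constant $\alpha_1>0$. In particular, $P$ is admissible for $F$, $\|P\|\le2/\alpha$, and all steps have length at most $4/\alpha$.

A nonzero step strictly decreases $\hat F$ if $\nabla^2\hat F\prec2P^{-1}$ along it. This matrix inequality holds for $\varrho\le\alpha_1$, and also for $\varrho$ above a constant. We draw two conclusions.

- There is a constant $\varrho_0>0$ such that any trajectory reaching $\varrho\le\varrho_0$ converges. Indeed, near $\hat\theta$ we have $\frac\alpha2I\preceq\nabla^2\hat F\preceq I$. A sublevel set of small constant height therefore contains such a ball, and all steps from it stay in $\{\varrho\le\alpha_1\}$. This compact set is invariant, and $\hat F$ strictly decreases on it away from $\hat\theta$.
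- Every trajectory eventually remains in a ball of constant radius. Indeed, $\hat F$ strictly decreases at every step starting outside some ball of constant radius, so the trajectory must visit that ball. Afterwards $\hat F-\hat F(\theta^*)$ is bounded by a constant, and (19) bounds $\varrho$.

**Step 2: choosing a good time.** Consider a trajectory that does not converge. In the normal form of $F$, it satisfies
$$e^+=e-\Gamma\hat g,\qquad\hat g=g+\xi,\qquad\|\xi\|\le C\epsilon.$$
By Step 1 and (19), at all late times we have $\|e\|,\|\hat g\|\le C$, $r\in[r_{\min},r_{\max}]$ and $\langle e,\hat g\rangle\ge c_0$, for positive constants $r_{\min}$, $r_{\max}$ and $c_0$.

The increment of $\langle e,\Gamma^{-1}e\rangle$ is $\langle\hat g,\Gamma\hat g\rangle-2\langle e,\hat g\rangle$. Summing over time shows that the time averages of $\langle\hat g,\Gamma\hat g\rangle$ have lower limit at least $2c_0$.

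Next, work in an eigenbasis of $\Gamma$ with $a_j\ge0$. For an eigenvalue $\gamma_j\le r_{\min}$, the coordinate $e_j^+$ is a convex combination of $e_j$ and $Da_j-r\xi_j$. Hence
$$(e_j^+)_-^2\le(1-\gamma_j/r)\,(e_j)_-^2+\gamma_j\,r\,\xi_j^2 .$$
Divide by $\gamma_j$ and sum over $j$ and over time. The time averages of $\mathcal E=\sum_{\gamma_j\le r_{\min}}(e_j)_-^2$ then have upper limit at most $C\epsilon^2$.

It follows that $\langle\hat g,\Gamma\hat g\rangle-\mathcal E/\epsilon\ge c_0$ at arbitrarily late times. At such a time, $\mathcal E\le C\epsilon$. For every continuous $\varphi:[0,2]\to[0,1]$ that vanishes above $r_{\min}$, we therefore have
$$\langle g,\Gamma g\rangle\ge c_0-C\epsilon,\qquad\langle a,\varphi(\Gamma)e\rangle\ge-C\sqrt\epsilon.\tag{20}$$

**Step 3: passing to the limit.** Suppose the proposition is false. Then there are problems indexed by $i\in\mathbb N$, in dimensions $d_i$ and with $\epsilon_i\to0$, each having a non-convergent trajectory. Shift time in the $i$-th trajectory so that (20) holds at $t=0$ and the bounds of Step 2 hold for $t\ge-i$.

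We take a Hilbert space ultraproduct. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Equip the bounded sequences $(v_i)$, $v_i\in\mathbb R^{d_i}$, with the form $\lim_{\mathcal U}\langle v_i,v_i'\rangle$, quotient by the null vectors, and complete. The sequences $(\theta_i^*)$ and $(P_i)$ define a vector $\theta^*$ and an admissible operator $P$ on this space.

Since $\nabla F(\theta)=\lambda(\|\theta\|)\theta-\lambda(\beta)\theta^*$ and $\epsilon_i\to0$, the shifted trajectories define a complete orbit of (2). The quantities of the normal form pass to the limit. So does $\varphi(\Gamma)$, by polynomial approximation. Thus (20) gives
$$\langle g_0,\Gamma g_0\rangle\ge c_0,\qquad\langle a,\varphi(\Gamma)e_0\rangle\ge0 .$$
Letting $\varphi$ decrease to the indicator of $\{0\}$ yields $\langle a,\Pi e_0\rangle\ge0$. By Lemma 5 the orbit is constant, so $\Gamma g_0=0$. This is a contradiction. ∎

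### B.3 Proof of Theorem 2

Let $\hat F(\theta)=\hat{\mathcal L}(\Sigma^{-1/2}\theta)$. A preconditioner $M$ corresponds to $P=\Sigma^{1/2}M\Sigma^{1/2}$, and plain GD is the case $M=\eta I$. By Proposition 3, it suffices to prove (18) with probability at least $1-\delta$.

Put $W_i=y_i\Sigma^{-1/2}x_i$ and $\Delta=\sqrt{(d+\ln(1/\delta))/n}\le1$. For a unit vector $v$,
$$v^\top\nabla\hat F(\theta)=-\frac1n\sum_i\sigma(-\theta^\top W_i)\,v^\top W_i,\qquad v^\top\nabla^2\hat F(\theta)\,v=\frac1n\sum_i\sigma'(\theta^\top W_i)\,(v^\top W_i)^2 .$$
We use two standard bounds (Vershynin, 2018, Theorems 8.3.23 and 4.6.1, the first combined with the bounded differences inequality). With probability at least $1-\delta$, for an absolute constant $C$:

- the empirical measure of every intersection of two half-spaces is within $C\Delta$ of its probability, since this class has VC dimension $O(d)$;
- $\|\frac1n\sum_iW_iW_i^\top-I\|\le C\Delta$, since the labels cancel and leave a standard Gaussian sample covariance.

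Clip $v^\top W_i$ to $[-K,K]$, where $K\ge1$. Each summand above becomes a product $f_1(\theta^\top W_i)f_2(v^\top W_i)$ of bounded functions of bounded variation. Such a product is a signed mixture, of total mass $O(K^2)$, of indicators of intersections of at most two half-spaces. The clipped averages are therefore within $CK^2\Delta$ of their means, uniformly in $\theta$ and $v$.

Clipping changes each summand by at most
$$\big((v^\top W_i)^2-K^2\big)_+=(v^\top W_i)^2-\min\big((v^\top W_i)^2,K^2\big).$$
By the same two bounds, the average of this quantity is within $CK^2\Delta$ of its mean $\mathbb E(U^2-K^2)_+$. Both suprema in (18) are thus at most
$$CK^2\Delta+2\,\mathbb E(U^2-K^2)_+ .$$
Choose $K$ so that the second term is at most $\epsilon/2$. Then choose $C(B,\bar\gamma)$ so that the first term is too. ∎
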